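# How Adaptive Can Periodic Merging Networks Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic comparator network is run pass after pass until its content is sorted, so it may stop early on easy inputs. Piotrów's 3-periodic networks merge $N$ items in time $6\log N$, but they need time $\Omega(\log N)$ even on some inputs in which no item is more than $\log N$ positions from its place. We determine, up to a constant factor, how far this can be improved. Comparators are standard, the two sequences occupy the odd and the even registers, and a computation consists of whole passes.

If a network of any period merges all inputs of displacement at most $2^s$ in time $t(s)$, then $\sum_{1\le s\le\log N-1}1/t(s)\le4$. Conversely, for every non-decreasing $T$ with $\sum_s1/T(s)\le1$ we construct one 3-periodic network, independent of $N$, with $t(s)=O(T(s))$ for all $s$. Thus period 3 is as adaptive as any other period, up to a (large) constant factor. For displacement $D$, a bound $O(\log D\,(\log\log D)^{1+\varepsilon})$ uniform in $N$ is attainable for every $\varepsilon>0$, but not for $\varepsilon=0$.

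## 1 Introduction

Comparator networks sort and merge by a fixed pattern of operations, which makes them a natural model for hardware [5]. A network has $N$ registers and a sequence of stages, each a set of comparators on disjoint pairs of registers. A comparator $[u:v]$ leaves the smaller of two items in $u$ and the greater in $v$. All comparators in this paper are *standard*, that is, $u<v$. We call $v-u$ the *length* of the comparator. Logarithms are binary.

A *$p$-periodic* network consists of $p$ stages, and one execution of them is a *pass*. Passes are repeated until the content is sorted. The *running time* is $p$ times the number of passes. An input is *2-sorted* if its odd registers and its even registers both hold sorted sequences, and to *merge* is to sort such inputs.

Dowd et al. [2] gave a sorting network of period $\log N$. Kutyłowski, Loryś and Oesterdiekhoff [6] showed that period 3 suffices for merging in time $12\log N$. Piotrów [10] reduced this to $6\log N$ and asked whether his networks are optimal. He later obtained time $\frac{2p}{p-2}\log N+O(p)$ for $p\ge4$ [11]. Period 2 requires linear time [11].

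Early stopping is one of the stated advantages of periodic networks [7, 11], but these bounds do not reflect it. Indeed, the network $M_k$ of [10] spends time $\Omega(\log N)$ on some inputs whose items are all within distance $\log N$ of their places (Remark 1). Periodic correction networks, such as Kik's [3], do adapt to a different parameter, the number of changed items. We know of no earlier bounds for periodic merging in terms of the distance that the items must travel.

In this paper we characterize such bounds by a Kraft-type inequality. It holds for every period, and period 3 attains every bound that it allows, up to a constant factor. For example, a 3-periodic network can merge every input in time $O(\log N)$ and the inputs just mentioned in time $(\log\log N)^{1+o(1)}$. The inequality also explains why the wiring of the known mergers depends on $N$: no single infinite periodic network merges in time $O(\log N)$ on all its intervals of $N$ registers.

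Several ingredients come from earlier work.

- Describing columns of registers by numbers, keeping those numbers mirror-symmetric, and halving them with long comparators is Piotrów's technique [10].
- Streams of items running left and right appear in [6, 7].
- Our lower bound counts comparators over all scales, in the spirit of the size bounds for merging networks [5, 9].
- Kraft's inequality plays a similar part in unbounded search [1] and in Levin's sharing of time among programs [8].
- The permutation in Lemma 1 is a single-cycle map modulo powers of two, of the kind studied in [4].

The main new difficulty is that comparators of all scales work at once and disturb each other's symmetry. We bound the resulting error and then remove it by a potential argument that applies to arbitrary inputs.

## 2 Adaptive periodic merging networks

**Definition 1.** A sequence has *displacement at most $D$* if it can be sorted by a permutation that moves no item by more than $D$ positions. For a periodic network $A$, let $t_A(s)$ be its greatest running time on 2-sorted inputs of displacement at most $2^s$. This value may be $\infty$.

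**Theorem 1.** *Every $p$-periodic network $A$ of standard comparators on $N\ge4$ registers satisfies*
$$\sum_{s=1}^{\lfloor\log N\rfloor-1}\frac1{t_A(s)}\le2+\frac2p\le4 .$$

We now define the matching networks. Fix a non-decreasing $T:\{1,2,\dots\}\to[1,\infty]$ with $\sum_s1/T(s)\le1$. Note that $T(s)\ge s$. Constants hidden in the analysis of the construction are absolute.

An integer $j\ge65$ is called a *scale*. With $k=\lceil\log j\rceil$, put
$$m_j=4^{k+1},\qquad q_j=2^{k^2},\qquad \lambda_j=q_j\,2^{\lceil j^{1/16}\rceil}.$$
These are powers of two, non-decreasing in $j$. They satisfy $m_j\le16j^2$, $m_j\le q_j$ and $2q_j\le\lambda_j\le2^{j-2}$. The next lemma, proved in Section 4.1, tells us where to put comparators of each scale.

**Lemma 1.** *There are disjoint non-empty sets $G_j\subseteq\mathbb Z$, one for each scale, with $G_j+m_j=G_j$ and the following properties. Let $f$ be the permutation of $\mathbb Z$ given by $f(c)=c+1+2^j$ on $G_j$ and $f(c)=c+1$ outside all $G_j$. Then for every scale $s$:*

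1. *$f$ induces a single cycle on the residues modulo $m_s$;*
2. *for some $\tau_s=O(\min(T(s),s^2))$, any $\tau_s$ consecutive points of an orbit of $f$, read in either direction, contain points of $G_s,G_{s-1},\dots,G_{65}$ as a subsequence in this order.*

The registers of our network are the integers. They are divided into *cells* of twenty. Cell $c$ consists of
$$a_i(c)=20c+i\quad\text{and}\quad b_i(c)=20c+19-i,\qquad i=0,\dots,9 .$$
The *mirror image* of register $u$ is $19-u$, so $a_i(c)$ and $b_i(-c)$ are mirror images. The mirror image of $[u:v]$ is $[19-v:19-u]$.

**Definition 2.** The network $W_T$ has stages $0,1,2$ and three kinds of comparators.

*Links.* In every cell $c$, link $0$ is $[a_9(c-1):a_0(c)]$, and link $i$ is $[a_{i-1}(c):a_i(c)]$ for $1\le i\le9$. Each link and its mirror image are placed in the stage given below. This leaves one free stage for $a_i$ and $b_i$.

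| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| stage of link $i$ | 0 | 2 | 0 | 2 | 1 | 0 | 2 | 0 | 1 | 2 |
| free stage of $a_i,b_i$ | 1 | 1 | 1 | 0 | 2 | 1 | 1 | 2 | 0 | 1 |

*Joints.* Stage 1 contains $[a_9(c):b_9(c)]$ and $[b_0(c):a_0(c+1)]$ for all $c$.

*Gates.* For $c\in G_j$ let $c'$ be the integer in $[c,c+q_j)$ with $c'\equiv-c\pmod{q_j}$. The gate of scale $j$ at $c$ consists of

- (g1) $[a_3(c):b_3(c'+2^j-\lambda_j)]$ in stage 0;
- (g2) $[b_4(c'):a_4(c+\lambda_j)]$ in stage 2;
- (g3) $[b_1(c'):a_5(c+\lambda_j)]$ and $[b_5(c'):a_1(c+\lambda_j)]$ in stage 1;
- (g4) $[b_7(c'):a_7(c+2^j-\lambda_j)]$ in stage 2;
- (g5) $[a_6(c):b_6(c'+\lambda_j)]$ in stage 1.

The comparators (g1) and (g4) are called *rungs*. The number $\lambda_j$ or $2^j-\lambda_j$ appearing in a gate comparator is its *shift*.

**Fact 1.** *$W_T$ is a 3-periodic network of standard comparators. It contains every $[u:u+1]$, and each of its stages is its own mirror image. A comparator of scale $j$ and shift $h$ has length within $20q_j$ of $20h$. Hence its length lies between $10\lambda_j$ and $20\cdot2^j$, and is at least $10\cdot2^j$ for a rung.*

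*Proof.* The map $c\mapsto c'$ translates each residue class modulo $q_j$ onto the opposite class. So it is a bijection from $G_j$ onto $-G_j$, and $(c+h)'=c'+h$ for both shifts $h$. It follows that a register gets at most one comparator besides its two links, and gets it in its free stage.

For $e=-c'-h\in G_j$ we have $e'=-c-h$. Therefore the mirror image of a comparator of shift $h$ in the gate at $c$ belongs to the same item of the gate at $e$. The lengths follow from $0\le c'-c<q_j$. ∎

The *restriction* of a network to an interval of registers keeps the comparators with both ends in that interval.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T$ be non-decreasing with $\sum_s1/T(s)\le1$, and let $A$ be the restriction of $W_T$ to any finite interval. Then*
$$t_A(s)\le C\min(T(s),s^2)\qquad\text{for all }s\ge1 .$$
*Moreover, $A$ sorts every input of displacement at most $2^s$, 2-sorted or not, in time $Cs^{15}$.*

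**Corollary 1.** *The following hold for periodic networks of standard comparators.*

1. *For every network $A$ on $N\ge4$ registers, of any period, there is a 3-periodic network $B$ on the same registers with $t_B(s)\le6C\,t_A(s)$ for all $s$.*
2. *The least $R$ for which some $N$-register network has $t_A(s)\le Rs$ for all $s$ is $\Theta(\log\log N)$. This order is attained by a 3-periodic network that also merges every input in time $O(\log N)$.*
3. *Let $F$ be positive and non-decreasing. A periodic network on $\mathbb Z$ whose restrictions to intervals of $N$ registers all merge in time $O(F(\lceil\log N\rceil))$ exists if and only if $\sum_s1/F(s)<\infty$. If it exists, period 3 suffices.*

## 3 Proof of Theorem 1

Let $D=2^s\le N/2$ and consider the inputs $0^{z-D}(10)^D1^{N-z-D}$ for $D\le z\le N-D$. Each is 2-sorted and has displacement at most $D$. Only comparators with both ends in the window $z-D+1,\dots,z+D$ can ever exchange a one with a zero. To sort the input, they must carry $D/2$ ones across the cut between $z$ and $z+1$. Each comparator carries at most one of these ones per pass.

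A comparator of length $\ell$ crosses the cut for at most $\ell$ values of $z$. It lies in the window for at most $\max(0,2D-\ell)$ values. Let $w_s(\ell)$ be the smaller of these two numbers. Summing over $z$ gives
$$\frac{p\,(N-2^{s+1})}{2\,t_A(s)}\le\sum_{[u:v]}\frac{w_s(v-u)}{2^s},\tag{1}$$
where the sum runs over the at most $pN/2$ comparators of one pass.

If $2^k\le\ell<2^{k+1}$, then $w_s(\ell)=0$ for $s<k$, and so
$$\sum_s\frac{w_s(\ell)}{2^s}\le\Bigl(2-\frac\ell{2^k}\Bigr)+\sum_{s>k}\frac\ell{2^s}=2 .$$
Summing (1) over $s$ therefore yields $\sum_s(1-2^{s+1}/N)/t_A(s)\le2$. Since $t_A(s)\ge p$ and $\sum_s2^{s+1}/N\le2$, the theorem follows. ∎

*Remark 1.* In the network $M_k$ of [10], every comparator has length 1 or at least $2k-3$, and each $[u:u+1]$ occurs once per pass. The inputs above with $D=k-2$ therefore need at least $(k-2)/2=\Omega(\log N)$ passes.

## 4 Proof of Theorem 2

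We say that a 0-1 content of $\mathbb Z$ has *centre* $z$ and *radius* at most $D$ if it arises from the sorted sequence whose first one is at $z$ by rearranging the positions in $[z-D,z+D)$. Standard comparators preserve the centre and never increase the radius. Comparators of length at least $2D$ do nothing to such a content.

Take an input of displacement at most $D$ on a finite interval. Replace the items below some threshold by 0 and the others by 1. Then pad with zeros on the left and ones on the right. The result has radius at most $D$, and it is 2-sorted if the input was. Comparators that leave the interval do nothing to it. By the usual zero-one argument [5], it suffices to study $W_T$ itself on 0-1 contents of radius at most $2^s$.

Sections 4.1 and 4.2 describe the structure of $W_T$. Sections 4.3 and 4.4 show that a 2-sorted content quickly reaches radius $2^{O(s^{1/16})}$. By then it need not be 2-sorted, so Section 4.5 deals with arbitrary contents.

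### 4.1 Placement of Gates

*Proof of Lemma 1.* We first label some integers with scales. For $k\ge7$ put
$$w_k=\frac{2^{k-2}}{T(2^{k-1})},\qquad w'_k=2^{-k}+\sum_{l\ge k}(2/3)^{l-k}w_l .$$
Since $T$ is non-decreasing, $w_k$ is at most the sum of $1/T(s)$ over $2^{k-2}<s\le2^{k-1}$. Hence $\sum w_k\le1$ and $\sum w'_k\le4$. Let $n_k$ be the least power of two with $n_k\ge4/w'_k$. Then $\sum1/n_k\le1$ and $n_k\le\min(2^{k+2},8/w'_k)$.

Choose pairwise disjoint residue classes, one modulo each $n_k$. This can be done greedily in non-decreasing order of $n_k$, because the classes already chosen never cover all residues. Label the consecutive members of the $k$-th class cyclically with the $2^k$ labels
$$2^{k-1}+1,\dots,2^k,\ 2^k,\dots,2^{k-1}+1 .$$
The set of integers labelled $j$ is then invariant under translation by $m_j$.

Any $2^{k+1}n_k$ consecutive integers, read in either direction, show the labels $2^k,\dots,2^{k-1}+1$ in this order. For $k=\lceil\log s\rceil$ put $\tau_s=\sum_{l=7}^k2^{l+1}n_l$. Any $\tau_s$ consecutive integers then show $s,s-1,\dots,65$ in either direction. Clearly $\tau_s=O(s^2)$. If $T(s)<\infty$, the inequality $w'_l\ge(2/3)^{k-l}w_k$ also gives
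$$\tau_s\le\frac{2^{k+4}}{w_k}\sum_{l\le k}(3/4)^{k-l}\le256\,T(2^{k-1})\le256\,T(s).$$

Next we transfer the labels to cells. Define $c_n$ for $n\in\mathbb Z$ by $c_0=0$ and
$$c_{n+1}-c_n=\begin{cases}1+2^j&\text{if $n$ has label $j$,}\\1&\text{if $n$ has no label.}\end{cases}$$
Let $h>0$ be an odd multiple of $2^e$. Then $c_{n+h}-c_n=h+\sum_j2^j\nu_j$, where $\nu_j$ counts the labels $j$ in $[n,n+h)$. Each term $2^j\nu_j$ is divisible by $2^{e+1}$. Indeed, $2m_j$ divides $2^j$, and if $m_j\le2^e$ then $2^e/m_j$ divides $\nu_j$. So $c_{n+h}-c_n$ is an odd multiple of $2^e$ too. Consequently $n\mapsto c_n$ induces a bijection modulo every power of two.

Let $G_j$ consist of all $c$ such that $c\equiv c_n\pmod{m_j}$ for some $n$ labelled $j$. Given $c$ and $s$, choose $n$ with $c\equiv c_n\pmod{m_s}$. For $j\le s$ we have $c\in G_j$ if and only if $n$ has label $j$. In particular, the sets $G_j$ are disjoint. Moreover $f(c)\equiv c_{n+1}\pmod{m_s}$, because $m_s$ divides $2^j$ for $j>s$. Thus every orbit of $f$ follows the sequence $(c_n)$ modulo $m_s$, which gives both claims. ∎

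### 4.2 Routes through the Network

Fix a scale $r$, and let $W^r$ be $W_T$ without the gates of scale greater than $r$. Call $c$ *open* if $c\in G_j$ for some $j\le r$. Put $f_r(c)=f(c)$ for open $c$, and $f_r(c)=c+1$ otherwise.

As an aid to the analysis, we put into every register a *mark* from $\{-2,-1,1,2\}$ and let $W^r$ act on the marks as if they were items. The marks do not depend on the real content. Register $b_i(-c)$ always holds the negative of the mark in $a_i(c)$.

If $c$ is not open, $a_i(c)$ holds $2$ after its left link and $-1$ after its right link, and keeps its mark in its free stage. If $c$ is open, its marks are as follows.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| after the left link | 2 | 2 | 2 | 2 | −1 | 1 | 2 | 2 | 2 | 2 |
| after the right link | −1 | −2 | −2 | −2 | −1 | −1 | 1 | −1 | −1 | −1 |
| after the free stage | 2 | −1 | 2 | −2 | 1 | 2 | −1 | 1 | −1 | −1 |

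Initially each register holds the mark that it should hold after stage 2.

**Fact 2.** *Every pass of $W^r$ reproduces this marking, and the following hold.*

1. *Every comparator of $W^r$ meets two different marks. A rung of $W^r$ meets marks $\sigma$ and $-\sigma$ and exchanges them.*
2. *A comparator $[u:v]$ of scale greater than $r$ finds, in its stage, a greater mark in $v$ than in $u$, unless it is a rung. Such a rung finds some $\sigma>0$ in $u$ and $-\sigma$ in $v$.*
3. *The route of every mark splits into crossings of 15 stages, each indexed by a cell $c$. Consecutive indices follow an orbit of $f_r$, forwards for the marks $\pm2$ and backwards for $\pm1$. If $c\in G_j$ with $j\le r$, the crossing uses exactly one rung, and this rung has scale $j$.*

*Proof.* For $i\in\{0,2,3,4,5\}$ the cyclic order of events at $a_i$ is left link, free stage, right link. For the other $i$ it is left link, right link, free stage.

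If $c$ is not open, every link meets $(2,-1)$. In the free stage, $a_i(c)$ holds $2$ for the first group of indices and $-1$ for the second. This gives claim 2.

If $c$ is open, the links $0,\dots,9$ meet
$$(2,-1),(2,-1),(2,-2),(2,-2),(-2,-1),(1,-1),(2,-1),(2,1),(2,-1),(2,-1).$$
Also (g1) meets $(2,-2)$, (g3) meets $(2,1)$ and $(-1,-2)$, and each of (g2), (g4), (g5) meets $(1,-1)$. In all cells the joints meet $(-1,1)$ and $(-2,2)$. Sorting these pairs reproduces the marking and gives claim 1.

For claim 3, cut each route at the links 0 and their mirror images. If $c$ is not open, a mark $2$ runs through $a_0(c),\dots,a_9(c)$, and a mark $-1$ runs the opposite way. If $c\in G_j$ is open, the crossings with index $c$ are:

- for a mark $2$: $a_0,\dots,a_3$ in cell $c$; then $b_3,b_2,b_1$ in cell $c'+2^j-\lambda_j$; then $a_5,\dots,a_9$ in cell $c+2^j$;
- for a mark $-1$: $a_9,a_8,a_7$ in cell $c+2^j$; then $b_7,b_6$ in cell $c'+\lambda_j$; then $a_6,a_5,a_4$ in cell $c$; then $b_4,b_5$ in cell $c'-\lambda_j$; then $a_1,a_0$ in cell $c$.

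By the table of stages, each crossing takes 15 stages. The marks $-2$ and $1$ follow the mirror images of these crossings, to which we give the same indices. ∎

### 4.3 Reduction to Columns

In this subsection and the next, $s$ exceeds a sufficiently large absolute constant, and the input is a 2-sorted 0-1 content of radius at most $2^s$.

Let $J$ be the greatest scale with $\lambda_J\le2^s$, and put $m=m_J$. Let $r$ be the greatest scale with $q_r<m$. Then $s\le J\le s^{16}$, so $\log m=O(\log s)$ and $r=2^{O(\sqrt{\log s})}\le s^{1/16}$. Call a scale $j$

- *small* if $j\le r$,
- *medium* if $r<j\le s$,
- *large* if $s<j\le J$.

By Fact 1, the rungs of large scales and all comparators of scale greater than $J$ are too long to act. We delete them.

A *column* is a residue class of registers modulo $20m$. The remaining network acts on whole columns: in each stage, all registers of a column play the same role, and their partners lie in one column. For links, joints and small gates this holds because they are invariant under translation by $20m$. For a medium or large scale, $G_j$ is $m$-periodic and $m$ divides $q_j$, so that
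$$c'\equiv-c,\qquad\lambda_j\equiv2^j\equiv0\pmod m.\tag{2}$$

Give each remaining comparator a *nominal length* $\ell$. It is $20\cdot2^j$ for a rung of medium scale $j$, it is $20\lambda_j$ for a comparator of large scale $j$, and it is $0$ in all other cases. By Fact 1, true and nominal lengths differ by at most
$$E=40\max(2^r,\lambda_s,q_J)=2^{O(s^{1/16})}.$$

We describe each column $U$ by a real number $y_U$. Since the input is 2-sorted, there are $\zeta$ and $d$ with $|d|\le2^s$ such that an even register $i$ holds 1 exactly when $i\ge\zeta-d$, and an odd one exactly when $i\ge\zeta+d$. Start with $y_U=d$ on even columns and $y_U=-d$ on odd ones. When comparators of nominal length $\ell$ lead from column $U$ to column $V$, update
$$(y_U,y_V)\ \mapsto\ \bigl(\min(y_U,y_V+\ell),\ \max(y_V,y_U-\ell)\bigr).\tag{3}$$

**Fact 3.** *After $t$ stages, a register $i\in U$ holds 0 if $i<\zeta-y_U-tE$, and holds 1 if $i\ge\zeta-y_U+tE$. Moreover $|y_U|\le2^s$, and mirror-image columns have opposite numbers.*

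*Proof.* The lower output of a comparator is the conjunction of its inputs, and the upper output is their disjunction. So the two bounds would be preserved exactly by (3) with the true length in place of $\ell$. Using the nominal length adds at most $E$ to the error.

Both outputs of (3) lie between its inputs, which bounds $|y_U|$. The last claim holds initially because mirroring changes parity. It is preserved because the stages and the nominal lengths are mirror-symmetric. ∎

### 4.4 Analysis of the Columns

**Lemma 2.** *After $O(\tau_s)$ passes the content has radius $2^{O(s^{1/16})}$.*

*Proof.* We use the marks of $W^r$. They are $20m$-periodic, so we regard them as moving between columns. The *value* of a mark in column $U$ is $y_U$ if the mark is positive, and $-y_U$ if it is negative. By Fact 3, a mark and its mirror image have equal values. Call the marks $\pm2$ *outer* and the marks $\pm1$ *inner*.

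Consider a comparator of nominal length 0. By (3) and Fact 2, the greater mark receives the greater number. In terms of values this reads as follows.

- **(A)** If the marks have opposite signs, their values $X,Y$ become $\max(X,-Y)$ and $\max(Y,-X)$. Neither decreases, and nothing changes if both are non-negative.
- **(B)** If the marks have the same sign, the outer one gets the greater value and the inner one gets the smaller.

In a comparator of large scale the marks stay in place. There each value ends between its old value and the one prescribed by (A) or (B).

The only other comparators are the medium rungs. By (2), each of (g1), (g2), (g4) and (g5) in a medium gate joins a mark to its own mirror image. Hence:

- **(C)** A medium rung of nominal length $\ell$ changes a value $X$ to $\min(X,\ell-X)$. In the next stage the mark meets a mark of the opposite sign. In the stage after that, its value is replaced by its absolute value.

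For a mark $2$ these three events are (g1), link 4 and (g2). For a mark $-1$ they are (g4), link 7 and (g5). Call a mark *exposed* between the first event and the third. The mark that it meets on the link is not exposed.

By (2), $f_r$ and $f$ agree modulo $m$. Put $\tau=15(\tau_s+2)$. By Lemma 1 and Fact 2, during any $\tau$ consecutive stages every mark makes complete crossings indexed by cells of $G_s,G_{s-1},\dots,G_{r+1}$, in this order. We consider four phases of $\tau$ stages each.

*Phase 1.* Each outer mark passes a medium (g2), which makes its value non-negative. Rules (A) and (B) never decrease an outer value. So from the end of this phase on, outer values are non-negative except while exposed.

*Phase 2.* Each inner mark passes a medium (g5). Outside (C), an inner value can decrease only by (B), and then not below the value of an unexposed outer mark. So from the end of this phase on, all unexposed values are non-negative.

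From now on, (A) has no effect unless one of the marks is exposed. Let a mark of value $X\ge0$ enter a medium rung, and put $X^*=|\min(X,\ell-X)|$. Then
$$X^*\le X,\qquad\text{and}\qquad X^*\le\ell/2\ \text{ if }X\le\ell.\tag{4}$$
Let $Y\ge0$ be the value of the mark that it meets on the link. After the three events of (C), the two values are $(X^*,Y)$ if $X\le\ell$, and $(\min(X^*,Y),\max(X^*,Y))$ otherwise. There are two cases.

- **(C1)** The mark entering the rung is inner. It ends with a value at most $X^*$, and the outer mark ends with a value at most $\max(X^*,Y)$.
- **(C2)** The mark entering the rung is outer. Up to mirroring, three stages after link 4 it is in $a_5(c)$ and the inner mark is in $a_1(c)$. At that moment, by (2), the comparators (g3) compare each of the two with the mirror image of the other. By (B), the outer mark ends with $\max(X^*,Y)$ and the inner one with $\min(X^*,Y)$.

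We treat each occurrence of (C1) or (C2) as a single step. This is legitimate because all other comparisons involving the two marks during the step are ineffective instances of (A).

*Phase 3.* No step increases an inner value. By (4) and (C1), an inner value at most $20\cdot2^j$ is at most $20\cdot2^{j-1}$ after a crossing indexed by a cell of $G_j$, for medium $j$. All values are at most $2^s$ to begin with. So at the end of this phase all inner values are at most $\theta=20\cdot2^r$, and they stay so.

*Phase 4.* Now no step increases $\max(X,\theta)$ for an outer value $X$. By (4) and (C2), the same halving argument brings all outer values down to at most $\theta$.

During a step, the two values are among $\pm X^*$ and $\pm Y$. Hence $|y_U|\le\theta$ for all $U$ after $t=4\tau+6$ stages. By Fact 3 the radius is then $O(\theta+tE)$. This is $2^{O(s^{1/16})}$, since $t=O(s^2)$. ∎

### 4.5 Analysis of General Inputs

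We return to the whole network $W_T$. Let $x$ be any 0-1 content of finite radius with centre $z$. For an integer $\delta\ge2^{66}$ put
$$\omega(i)=e^{(z-i)/\delta},\qquad\Psi=\sum_i\omega(i)x_i,\qquad I(h)=\sum_{i:\ x_i>x_{i+h}}\omega(i).$$
A *swap* is an action of a comparator $[u:v]$ on $(x_u,x_v)=(1,0)$. Its *weight* is $\omega(u)$. It decreases $\Psi$ by $\omega(u)-\omega(v)$, so $\Psi$ never increases.

We first show that some pass has swaps of small total weight. Then we show that the content before such a pass has few inversions.

**Lemma 3.** *Let $2\le\rho\le\delta/2^{65}$, and let $\Psi_0$ be the initial value of $\Psi$. Among the first $O(\rho^2)$ passes there is one whose swaps have total weight $O(\Psi_0\log^2\delta/\rho)$.*

*Proof.* After increasing $\rho$ by a factor less than 2, we may assume that $\delta=2^r\rho$ for a scale $r$. We use the marks of $W^r$ and give each mark a counter, initially 0.

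When two marks meet in a comparator of $W^r$ other than a rung of scale $r$, the counter of the greater gains 1 and that of the smaller loses 1. When $\sigma>0$ and $-\sigma$ meet in a rung of scale $r$, the first loses $\kappa_\sigma$ and the second gains $\kappa_\sigma$. We now choose $\kappa_1$ and $\kappa_2$ so that the counters stay bounded.

The sum of the unit changes in one crossing depends only on the mark's number and on the kind of the index: not open, open of scale below $r$, or open of scale $r$. By Lemma 1, the indices of $m_r$ consecutive crossings run through all residues modulo $m_r$. So over such crossings the unit changes of a mark $\sigma$ add up to a fixed number $S_\sigma$, with $|S_\sigma|\le15m_r$. By symmetry, $S_{-\sigma}=-S_\sigma$. The same crossings use a fixed number $\nu\ge1$ of rungs of scale $r$. With $\kappa_\sigma=S_\sigma/\nu$, a counter returns to its value after every $m_r$ complete crossings. Hence all counters stay in $[-H/3,H/3]$ for some $H\ge3$ with $H=O(m_r)=O(\log^2\delta)$.

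Let $\varphi_i$ be $H$ times the mark in register $i$, plus its counter. Then $|\varphi_i|\le3H$. The $\varphi$ of a greater mark exceeds that of a smaller mark by at least 1, even if they are taken at different times. Consider
$$\Xi=\sum_i\omega(i)\,x_i\,\varphi_i,\qquad|\Xi|\le3H\Psi_0 .$$
We estimate the change of $\Xi$ at a comparator $[u:v]$, writing $\varphi'$ for the new values. Always $\varphi'_u+\varphi'_v=\varphi_u+\varphi_v$, and $\varphi'=\varphi$ if the comparator is not in $W^r$.

*Content $(0,0)$.* Nothing changes.

*Content $(0,1)$.* The change is $\omega(v)(\varphi'_v-\varphi_v)\ge0$. Indeed, in $W^r$ either a greater mark arrives in $v$, or the greater mark stays there. In the latter case the comparator is not a rung, so the counter gains 1.

*Content $(1,1)$.* The change is $(\varphi'_u-\varphi_u)(\omega(u)-\omega(v))$. Comparators of $W^r$ have length at most $20\delta/\rho$, so this is at least $-120H\omega(u)/\rho$.

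*Content $(1,0)$.* Let $\gamma=\omega(u)-\omega(v)$. The change is $\omega(u)(\varphi'_v-\varphi_u)-\gamma\varphi'_v$. By Fact 2, $\varphi'_v-\varphi_u\ge1$ unless the comparator is a rung of scale at least $r$. Such a rung has length at least $10\delta/\rho$, which gives $\omega(u)\le\rho\gamma$. In both cases the change is at least $\omega(u)-10H\rho\gamma$.

The numbers $\gamma$ of all swaps add up to at most $\Psi_0$. Therefore the swaps of the first $n$ passes have total weight at most
$$6H\Psi_0+10H\rho\Psi_0+360\,nH\Psi_0/\rho .$$
Take $n=\lceil\rho^2\rceil$ and average over the passes. ∎

**Lemma 4.** *If the swaps of a pass have total weight $S$, then just before this pass $I(h)=O(S\log^3\delta)$ for all $1\le h\le2\delta$.*

*Proof.* Call a comparator $[u:v]$ of length at most $2\delta$ *inverted* if $x_u>x_v$ before the pass. Then $u$ or $v$ takes part in some swap during the pass, and that swap has weight at least $\omega(v)\ge e^{-2}\omega(u)$. A swap is charged in this way at most six times. So the sum of $\omega(u)$ over the inverted comparators is $O(S)$. In particular, $I(1)=O(S)$.

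Put $h_j=20(2^j+m_j+1)$ and suppose that $h_j\le2\delta$. Join every register $i$ to $i+h_j$ by the following increasing path of comparators.

1. Take steps of length 1 to the first $a_3(c)\ge i$ with $c\in G_j$.
2. Follow (g1), two steps of length 1, and (g3), arriving at $a_5(c+2^j)$.
3. Take steps of length 1 to $i+h_j$.

The first and last parts have $O(m_j)$ steps, and each middle part is shared by $O(m_j)$ paths. So every comparator lies on $O(m_j)$ of these paths. If $x_i>x_{i+h_j}$, the path from $i$ contains an inverted comparator $[u:v]$, and $\omega(u)\ge e^{-2}\omega(i)$. Hence $I(h_j)=O(m_jS)=O(S\log^2\delta)$.

Since $h_{j+1}\le4h_j$, every $h\le2\delta$ is a sum of $O(\log\delta)$ terms, each equal to 1 or to some $h_j$. An inversion at distance $h$ forces an inversion at one of the corresponding steps. So $I(h)$ is at most $e^2$ times the sum of $I$ over these terms. ∎

**Lemma 5.** *$W_T$ sorts every 0-1 content of radius at most $\Delta$, where $\Delta\ge2$, in $O(\log^{15}\Delta)$ passes.*

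*Proof.* Every pass on an unsorted content makes a swap and so reduces the number of inversions. This settles the case of bounded $\Delta$. For a large integer $\Delta$, put $L=\log\Delta$. It suffices to halve the radius in $O(L^{14})$ passes.

By Lemmas 3 and 4, for $\delta\le\Delta$ we reach within $O(\rho^2)$ passes a content with
$$I(h)=O(L^5\Psi_0/\rho)\qquad(1\le h\le2\delta).\tag{5}$$
Let $\delta_1=\lfloor\Delta/(4L)\rfloor$. Let $Z$ be the number of ones to the left of $z$. It equals the number of zeros from $z$ onwards, and it never increases.

First take $\delta=\Delta$, so that $\Psi_0=O(\Delta)$. Each misplaced one and each misplaced zero form an inversion at distance at most $2\Delta$, with weight at least 1. Thus (5) gives $Z^2=O(L^5\Delta^2/\rho)$. For a suitable $\rho=O(L^7)$ we obtain $Z\le\delta_1$ after $O(L^{14})$ passes.

Next take $\delta=\delta_1$. Every one at a position $i<z-2\delta$ now has at least $\delta$ zeros among the next $2\delta$ registers. The positions $i\ge z-2\delta$ have total weight at most $e^2(\delta+1)\le8\delta$. Hence
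$$\delta(\Psi-8\delta)\le\sum_{h=1}^{2\delta}I(h).$$
For a suitable $\rho=O(L^5)$, (5) therefore gives $\Psi\le8\delta+\Psi_0/2$ after $O(L^{10})$ passes. At the start $\Psi\le(\delta+1)e^{\Delta/\delta}=2^{O(L)}$, so $O(L)$ repetitions give $\Psi\le17\delta$. Every one is then at a position $i$ with $z-i\le\delta\ln(17\delta)\le\Delta/4$.

Mirroring the registers and exchanging 0 with 1 maps computations of $W_T$ to computations of $W_T$. So the same bound holds for the zeros, and the radius is at most $\Delta/2$. ∎

### 4.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Lemma 5 gives the claim about arbitrary inputs. It also gives the claim about $t_A(s)$ for bounded $s$. For large $s$, apply Lemma 2 and then Lemma 5. The number of passes is
$$O(\tau_s)+O(s^{15/16})=O(\min(T(s),s^2)),$$
because $T(s)\ge s$. ∎

*Proof of Corollary 1.* Let $n=\lceil\log N\rceil$. Every input on $N$ registers has displacement at most $2^n$, so only $s\le n$ matters in the first two claims.

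1. Put $T(s)=6\,t_A(s)$ for $s\le n$, and $T(s)=\infty$ otherwise. At most two of these values of $s$ are missing from the sum in Theorem 1, so $\sum1/T(s)\le1$. Apply Theorem 2.

2. Let $\eta=\sum_{s\le n}1/s=\Theta(\log\log N)$. Theorem 1 gives $R=\Omega(\eta)$. For the upper bound, apply Theorem 2 with $T(s)=2\min(n,\eta s)$ for $s\le n$, and $T(s)=\infty$ otherwise.

3. If the series converges, apply Theorem 2 to a constant multiple of $F$. For the converse, recall that the proof of Theorem 1 uses only inputs whose unsorted part is a window of $2^{s+1}$ registers. On these the network acts as its restriction to the window, so it needs time $O(F(s+1))$. That proof then bounds all partial sums of $\sum1/F(s+1)$ by a constant. ∎

## 5 Conclusions

For periodic networks of standard comparators, the attainable merging times, as a function of displacement, are described up to a constant factor by the single condition $\sum_s1/T(s)\le1$. Period 3 attains all of them. Piotrów's running time can thus be reduced by an unbounded factor on nearly merged inputs while the worst case stays logarithmic, but it cannot be reduced to $O(\log D)$ for all displacements $D$.

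Our constant $C$ is very large, and the construction does not improve the worst-case constant 6. It remains open whether the same adaptivity is possible with constants of practical size, and whether Theorem 2 holds with the bound $O(T(s))$ for inputs that are not 2-sorted.
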